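# DIMENSIONALITY AND DELAY:

Claude

*Autonomous unpublished manuscript*

## Limits to learning from marginal beliefs under arbitrary reconstruction

**Abstract**

Loh and Phelan showed that agents who store only marginal beliefs, and rebuild the joint distribution as approximately independent, can disagree forever. We ask how much a better reconstruction can help. With $d$ variables taking $k$ values each, we construct a model with bounded likelihood ratios that a Bayesian learns in $O(d\log k)$ periods, while every reconstruction rule needs at least $2k^{d-1}/d$. The rule may be tailored to the model and may recall all past marginals exactly. For binary variables the delay remains exponential with signals of only $O(d^3)$ coordinates. Conversely, one rule with such recall learns in $O(k^{d-1}\log d)$ periods whenever likelihood ratios are uniformly bounded and states are uniformly separated, so the order is sharp for each fixed $d$. Finally, consider any fixed rule given by a formula, in the sense of o-minimality. If the stored posterior expectations fall even one short of determining the joint distribution, the rule is inconsistent on open sets of priors and of identified binary-signal models.

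**Keywords:** Bayesian updating, bounded rationality, copulas, speed of learning, disagreement.

**JEL classification:** C11, D83, D84.

## 1 Introduction

An observer can usually say what she thinks about each of fifty questions. She cannot list her probabilities for the $2^{50}$ combinations of answers. Yet when a piece of news bears on several questions at once, she needs those probabilities to interpret it, and must fill them in from what she remembers.

Loh and Phelan (2017, 2019), henceforth LP, model such an observer. Each period she builds a joint distribution from her marginals, applies Bayes' rule, and keeps only the new marginals. LP show that false beliefs can then be attracting. Their proof requires the reconstructed distribution to lie within constant factors of the product of the marginals. The failure therefore has two possible sources: the agent forgets the dependence among the variables, and she replaces it with near-independence.

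The distinction matters because the correct posterior is itself one way of joining the correct marginals. Moreover, the marginals are exact real numbers. A clever agent might choose her reconstruction so that each observation can be read off their digits, and so lose nothing.

We show that in some models no such scheme works. Let $N=k^d$ be the number of states. Suppose the agent stores $K$ posterior expectations, so that $K=d(k-1)$ for marginals. We prove three results.

1. **Every rule can be exponentially slow.** There is a model that a Bayesian learns in $O(\log N)$ periods and in which every rule needs order $N/K$. At the cost of a factor $\log N$, the signal can be given a number of coordinates polynomial in $K$, $d$ and $k$ (Proposition 1).
2. **For marginals, this delay is nearly the worst possible.** One rule, which randomizes and recalls past marginals, is consistent in every identified model with bounded likelihood ratios. Under uniform bounds on likelihood ratios and separation, its learning time is within a factor $O(d\log d)$ of the lower bound (Proposition 2).
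3. **A fixed formula can fail forever.** Suppose the reconstruction is a tame function of the currently stored expectations, as with the usual copulas or maximum entropy. It is consistent in all identified models with bounded likelihood ratios if and only if $K=N-1$ (Proposition 3 and Corollary 2).

In the first of these models, with fifty binary variables, a Bayesian assigns the truth expected probability $0.99$ after 7,000 observations. An agent who stores marginals needs more than $4\times10^{13}$ observations to reach $3/4$, however she reconstructs her beliefs.

Section 2 gives the model and results, Section 3 discusses their scope, and Section 4 concludes. Proofs are in the Appendix.

### Related Literature

The closest result is LP's Proposition 2 (we use the numbering of the 2017 version). Our Proposition 3 borrows their use of Azuma's inequality to turn a drift into convergence. It replaces near-independence by tameness and allows any lossy collection of expectations. Related local stability arguments appear in Bohren and Hauser (2021) and Frick et al. (2023). With the independence copula, LP's recursion is fully factorized assumed density filtering (Boyen and Koller, 1998; Erol et al., 2016).

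A large literature limits memory to finitely many states or bits, including Hellman and Cover (1970), Raz (2016) and Aliakbarpour et al. (2023). In particular, Shamir (2014) shows that finding one biased coordinate among $N$ takes order $N/b$ samples when only $b$ bits of each are kept. Our first model is a smooth version of his "hide-and-seek" problem. Bounds in bits do not apply to LP's agent, since one exact linear combination can encode an entire discrete signal.

For real-valued linear measurements in additive Gaussian noise, Arias-Castro et al. (2013) prove the corresponding lower bound; see also Acharya et al. (2022). The form of the rate $N/K$ and the comparison with a null model come from these papers and Shamir's. We observe that any reconstruction amounts to a linear measurement of the vector of likelihoods. We then bound the information in such measurements when likelihoods are bounded, and when all $N$ of them are generated by a short signal.

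Our upper bound uses the sampling schedule of median elimination (Even-Dar et al., 2006). The additional difficulty is that the agent cannot compare states freely, because each reconstruction must agree with her current marginals.

## 2 Main Model

### 2.1 Setup

The state lies in $\Theta=\{0,\dots,k-1\}^d$, where $k,d\ge2$ and $N=k^d$. A *model* is a family of positive densities $(f_\theta)$ with respect to a common measure. In state $\theta$, the signals $y_1,y_2,\dots$ are independent with density $f_\theta$. The model is *$(\beta,h)$-regular*, for $\beta<\infty$ and $h>0$, if

$$
f_\theta\le\beta f_{\theta'}\quad\text{and}\quad\int\sqrt{f_\theta f_{\theta'}}\le e^{-h}\qquad\text{for all }\theta\ne\theta'.
$$

Every identified model with bounded likelihood ratios is regular for some $(\beta,h)$.

As a benchmark, consider a Bayesian whose prior $\pi$ gives the true state $\theta_0$ weight $m>0$. Let $O_n$ be her posterior odds against $\theta_0$. Subadditivity of the square root and Cauchy–Schwarz give

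$$
\mathbb E\sqrt{O_n}\le\sum_{\theta\ne\theta_0}\sqrt{\pi(\theta)/m}\;e^{-hn}\le\sqrt{N/m}\;e^{-hn}.\tag{1}
$$

From the uniform prior, her expected weight on false states is thus at most $Ne^{-hn}$.

A *memory* of dimension $K\ge1$ is a map $\varphi:\Theta\to\mathbb R^K$ whose image affinely spans $\mathbb R^K$. Necessarily $K\le N-1$. Let $M$ be the convex hull of $\varphi(\Theta)$. The agent holds a *record* $x_n\in\operatorname{int}M$, which is her expectation of $\varphi$. She chooses a distribution $\pi_n$ on $\Theta$ with $\sum_\theta\pi_n(\theta)\varphi(\theta)=x_n$, observes $y_{n+1}$, and stores

$$
x_{n+1}=\frac{\sum_\theta\pi_n(\theta)f_\theta(y_{n+1})\varphi(\theta)}{\sum_\theta\pi_n(\theta)f_\theta(y_{n+1})}.\tag{2}
$$

The record remains interior because Bayes' rule preserves the support. LP's *marginal memory* consists of the indicators of $\{\theta_i=a\}$ for $a\neq0$. We write $\pi_n^i$ for the $i$th marginal of $\pi_n$.

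Under an *adaptive rule*, $\pi_n$ is any measurable function of $n$, the records $x_0,\dots,x_n$, and an independent random seed. The rule may be designed with knowledge of the model, but it has no direct access to past signals. Under a *fixed rule*, as in LP, $\pi_n=\Psi(x_n)$.

### 2.2 Results on Speed

**Slow Learning**

The update (2) depends on the signal only through $K+1$ linear combinations of the $N$ likelihoods. We build models in which any $K+1$ such combinations say little about a typical state.

**Proposition 1** (Delay). *Let $1\le K\le N-1$. In each case below there is a $(3,1/168)$-regular model such that, for every memory of dimension $K$, every initial record, every adaptive rule, and all $n$ and $i$,*

$$
\frac1N\sum_\theta\mathbb E_\theta[\pi_n(\theta)]\le\frac{(1+\sqrt{n\Lambda})^2}{N},
\qquad
\frac1N\sum_\theta\mathbb E_\theta[\pi_n^i(\theta_i)]\le\frac1k+\sqrt{\frac{n\Lambda}{2N}}.\tag{3}
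$$

*(a) $\Lambda=(K+1)/18$. The signal lies in $[-1,1]^N$, and the model does not depend on $K$.*

*(b) $\Lambda=6(K+1)\log N$. The signal consists of $O(K\log^2N)$ bits and $(K+1)(dk+1)$ real numbers.*

The second inequality says that, while $n$ is small relative to $N/\Lambda$, the agent learns almost nothing about even one variable. Part (b) shows that exponentially long signals are not needed. For marginal memory with $k=2$, signals with $O(d^3)$ coordinates force a delay of order $2^d/d^2$.

**Attainable Learning**

In the other direction, the agent can use her reconstruction as an experiment. If its support is suitably sparse, the next marginals reveal the likelihood ratios among the states in that support. She can then run an elimination contest among the states.

**Proposition 2** (Consistency with recall). *For marginal memory there is an adaptive rule, not depending on the model, with the following properties in every $(\beta,h)$-regular model and every true state $\theta_0$.*

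*(a) From any positive initial marginals, $\pi_n(\theta_0)\to1$ almost surely.*

*(b) For each $\varepsilon>0$ there is $C=C(\beta,h,\varepsilon)$ such that, from uniform marginals,*

$$
\Pr\left(\pi_n(\theta_0)\ge1-\varepsilon\ \text{ for all }n\ge Ck^{d-1}\log d\right)\ge1-\varepsilon.
$$

To compare the bounds, fix $\beta\ge3$ and $h\le1/168$. Let $T(k,d)$ be the least $n$ such that, in every $(\beta,h)$-regular model, some adaptive rule for marginal memory attains $\mathbb E_\theta[\pi_n(\theta)]\ge3/4$ for all $\theta$ from uniform marginals.

**Corollary 1** (Worst-case learning time). *There is $C=C(\beta,h)$ such that*

$$
\frac{2k^{d-1}}{d}\le T(k,d)\le Ck^{d-1}\log d.
$$

For fixed $d$, the number of stored probabilities times the worst-case learning time is therefore of the same order as the number of states.

### 2.3 Results on Consistency

The rule in Proposition 2 is much more elaborate than a copula. We next consider fixed rules that can be written down by a formula.

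A fixed rule is *tame* if its graph is definable in an o-minimal expansion of $(\mathbb R,+,\cdot,\exp)$. O-minimality means that every definable subset of the line is a finite union of points and intervals (van den Dries, 1998).

By Wilkie (1996), tame rules include everything built in finitely many steps from polynomials, exponentials, logarithms, case distinctions and optimization over real variables. This covers maximum entropy and the independence, comonotone, Clayton, Gumbel and Frank copulas. Gaussian copulas with a fixed nonsingular correlation matrix are also tame. Indeed, each partial derivative of a normal distribution function is a normal density times a lower-dimensional normal distribution function. By induction, these functions lie in the Pfaffian closure, which is o-minimal (Speissegger, 1999). A tame rule need not be continuous.

A *binary model* has $y\in\{0,1\}$ and is described by the probabilities $p_\theta=f_\theta(1)$.

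**Proposition 3** (Inconsistency). *Fix a memory with $K\le N-2$ and a tame rule. There exist a true state $\theta_0$, a vertex $v\ne\varphi(\theta_0)$ of $M$, and a nonempty open set $U\subset(1/5,4/5)^\Theta$ of identified binary models with the following property. For each $\varepsilon>0$ there is a nonempty open set of initial records from which, in every model in $U$,*

$$
\Pr\left(x_n\to v\text{ and }\pi_n(\theta_0)\to0\right)\ge1-\varepsilon.
$$

**Corollary 2** (Permanent disagreement). *(a) A tame rule learns every state almost surely, in every regular model and from every interior record, if and only if $K=N-1$.*

*(b) Suppose that $K\le N-2$ and that the memory includes the marginals. For every tame rule there are states $t\ne\theta_0$ and a nonempty open set of identified binary models in which the following holds. For each $\varepsilon>0$, two agents who use the rule, start in suitable open sets of records, and see the same signals from $f_{\theta_0}$ become asymptotically certain of $t$ and of $\theta_0$, respectively, with probability at least $1-\varepsilon$.*

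### 2.4 A 2×2 Example

To illustrate Proposition 3, let $P$ and $Q$ be the stored probabilities of $\theta_1=1$ and $\theta_2=1$. Take the Clayton copula

$$
\pi(1,1)=\frac{PQ}{P+Q-PQ}.
$$

It has full support. It violates LP's near-independence condition because $\pi(1,1)/PQ$ is unbounded. An agent who uses it takes seriously the possibility that she is wrong on both questions at once.

Let the truth be $(1,0)$, and let $(p_{10},p_{00},p_{01},p_{11})=(0.25,0.30,0.35,0.75)$. When $P\le Q$, at least half of the weight on $\theta_1=1$ goes to the badly fitting state $(1,1)$. When $P\ll Q\ll1$, $\log Q$ falls on average by about $0.017$ per period, and $\log P$ by more than $0.12$. The region $P\ll Q\ll1$ thus reinforces itself, and beliefs move toward $(0,0)$.

A rule that favors $(1,0)$ in this region is defeated by exchanging the roles of $(1,0)$ and $(1,1)$. No rule can give both states more than half of the weight. Tameness ensures that, in some cone of log beliefs, the rule eventually stops alternating between them.

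## 3 Discussion and Implications

### 3.1 Discussion

The lower bounds concern constructed models. These fit LP's general setup of independent arms and an aggregator. Let arm $i$ be uniform on $[\theta_i,\theta_i+1)$. The aggregator reads $\theta$ from the integer parts and uses a fractional part to draw from $f_\theta$. We make no claim about the special case in which the signal is the sum of the arms.

The order of quantifiers differs between the two negative results. In Proposition 1, one model delays every rule. In Proposition 3, the models depend on the rule, and the initial records are close to a vertex.

Three questions are not settled here. The bounds in Corollary 1 differ by a factor of order $d\log d$. The upper bound uses recall and randomization, and we do not show that a fixed rule attains it. We also do not determine whether tameness can be removed from Proposition 3.

### 3.2 Patience and Richer Memory

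LP's Lemma 1 shows that marginal updating is nearly optimal for a sufficiently impatient forecaster. Proposition 1(a) limits any extension to patient ones. In that model the mean signal is $e_\theta/14$, where $e_\theta$ is a unit vector. The forecast $\pi_n/14$ has excess squared loss

$$
\|\pi_n-e_\theta\|^2/196\ \ge\ (1-2\pi_n(\theta))/196.
$$

Averaged over states, this stays near the loss of an uninformed forecaster, or above it, while $n$ is small relative to $N/K$. The Bayesian's excess loss becomes small after $O(\log N)$ periods.

Remembering low-order dependence does not remove the delay. Let $k=2$, and suppose the agent stores the joint distribution of every set of at most $\alpha d$ variables, where $\alpha<1/2$. Hoeffding's inequality gives

$$
K+1=\sum_{j\le\alpha d}\binom dj\le Ne^{-2(1/2-\alpha)^2d},
$$

so the delay is still exponential. Even if she stores the joint distribution of every $d-1$ variables, $K=N-2$ and Corollary 2 applies.

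## 4 Conclusion

Near-independence is not what makes learning from marginals fail. Every tame rule with lossy memory is inconsistent on an open set of identified models. Recall of past marginals, together with randomization, restores consistency in regular models. Even then, the worst-case learning time is $k^{d-1}$ up to factors polynomial in $d$, against $O(d\log k)$ for a Bayesian.

# Appendix

## A Proofs

### Proof of Proposition 1

Put $R=K+1$. Both models have densities $f_\theta=1+w_\theta$ with respect to a probability measure $\nu$, where $|w_\theta|\le1/2$ and $\mathbb E_\nu w_\theta=0$. Their likelihood ratios are at most 3, and

$$
1-\int\sqrt{f_\theta f_{\theta'}}\,d\nu=\frac12\,\mathbb E_\nu\frac{(w_\theta-w_{\theta'})^2}{(\sqrt{f_\theta}+\sqrt{f_{\theta'}})^2}\ge\frac1{12}\,\mathbb E_\nu(w_\theta-w_{\theta'})^2.
$$

So the model is $(3,1/168)$-regular if $\mathbb E_\nu(w_\theta-w_{\theta'})^2\ge1/14$ for $\theta\neq\theta'$. Write $w=(w_\theta)\in\mathbb R^N$. Lemma 1 reduces the proposition to one inequality, which Lemmas 2 and 3 verify for the two models.

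**Lemma 1.** *Suppose that $\mathbb E_\nu\|\mathbb E_\nu[w\mid Aw]\|^2\le\Lambda$ for every $R\times N$ matrix $A$. Then (3) holds.*

*Proof.* Let $A_t$ be the matrix whose column $\theta$ is $\pi_{t-1}(\theta)\,(1,\varphi(\theta))$. Put $Z_t=A_tw(y_t)$, and let $\mathcal G_t$ be generated by the seed and $Z_1,\dots,Z_t$. By (2) and induction, $x_t$, $\pi_t$ and $A_{t+1}$ are $\mathcal G_t$-measurable.

Let $\mathbb P_*$ be the law of the same recursion when the signals are drawn from $\nu$. Put $m_t=\mathbb E_*[w(y_t)\mid\mathcal G_t]$. Under both $\mathbb P_*$ and $\mathbb P_\theta$, the signal $y_t$ is independent of $\mathcal G_{t-1}$. Hence $\mathbb E_*\|m_t\|^2\le\Lambda$. Also, given $\mathcal G_{t-1}$, the law of $Z_t$ under $\mathbb P_\theta$ has density $1+m_{t,\theta}$ relative to its law under $\mathbb P_*$.

On $\mathcal G_n$, the density of $\mathbb P_\theta$ relative to $\mathbb P_*$ is therefore $L_\theta=\prod_{t\le n}(1+m_{t,\theta})$. Since $\mathbb E_*m_t=0$ and $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$,

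$$
\sum_\theta\mathbb E_*[-\log L_\theta]\le n\Lambda.\tag{4}
$$

The inequality $2(1-\sqrt u)\le-\log u$ gives $\mathbb E_*(\sqrt{L_\theta}-1)^2\le\mathbb E_*[-\log L_\theta]$. By Minkowski's inequality,

$$
\Big(\sum_\theta\mathbb E_*[\pi_n(\theta)L_\theta]\Big)^{1/2}\le1+\Big(\sum_\theta\mathbb E_*\big[\pi_n(\theta)(\sqrt{L_\theta}-1)^2\big]\Big)^{1/2}\le1+\sqrt{n\Lambda}.
$$

This is the first bound in (3).

For the second, $N^{-1}\sum_\theta\mathbb E_*[\pi_n^i(\theta_i)]=1/k$. By (4) and the inequalities of Pinsker and Jensen, the average over $\theta$ of the total variation distance between $\mathbb P_\theta$ and $\mathbb P_*$ on $\mathcal G_n$ is at most $\sqrt{n\Lambda/(2N)}$. □

**The model for part (a).** Under $\nu$, let the coordinates of $y\in[-1,1]^\Theta$ be independent with density $g(u)=\frac{15}{16}(1-u^2)^2$. Set $w=y/2$. Since $\mathbb E_\nu y_\theta^2=1/7$, we have $\mathbb E_\nu(w_\theta-w_{\theta'})^2=1/14$.

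**Lemma 2.** *This model satisfies the hypothesis of Lemma 1 with $\Lambda=R/18$.*

*Proof.* We use Stein's integration by parts, with all expectations under $\nu$. Put $\tau(u)=(1-u^2)/6$ and $\psi(u)=4u/(1-u^2)$. Then $(\tau g)'=-ug$ and $g'=-\psi g$, and direct integration gives

$$
\mathbb E\tau^2=4/189,\qquad\mathbb E\psi=0,\qquad\mathbb E\psi^2=10.
$$

Because $g(\pm1)=0$, every smooth $H$ satisfies

$$
\mathbb E[y_\theta H]=\mathbb E[\tau(y_\theta)\,\partial_\theta H],\qquad\mathbb E[\partial_\eta H]=\mathbb E[\psi(y_\eta)H].
$$

Let $\Pi$ be the orthogonal projection onto the row space of $A$. If $H$ is a smooth function of $Ay$, then $\partial_\theta H=\sum_\eta\Pi_{\theta\eta}\partial_\eta H$. Substitute this into the first identity. Then apply the first identity to the term $\eta=\theta$, and the second, with $\tau(y_\theta)H$ in place of $H$, to the other terms. This yields $\mathbb E[y_\theta H]=\mathbb E[Y_\theta H]$, where

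$$
Y_\theta=\Pi_{\theta\theta}\,y_\theta+\tau(y_\theta)\sum_{\eta\ne\theta}\Pi_{\theta\eta}\,\psi(y_\eta).
$$

Thus $\mathbb E[y_\theta\mid Ay]=\mathbb E[Y_\theta\mid Ay]$. The summands of $Y_\theta$ are orthogonal, and $\sum_\eta\Pi_{\theta\eta}^2=\Pi_{\theta\theta}$. Hence

$$
\mathbb E\big(\mathbb E[y_\theta\mid Ay]\big)^2\le\mathbb EY_\theta^2=\tfrac17\Pi_{\theta\theta}^2+\tfrac{40}{189}\big(\Pi_{\theta\theta}-\Pi_{\theta\theta}^2\big)\le\tfrac{40}{189}\Pi_{\theta\theta}.
$$

Sum over $\theta$, use $\operatorname{tr}\Pi\le R$, and divide by 4. The result is at most $10R/189\le R/18$. □

**The model for part (b).** Let $q=2\lceil4R\log N\rceil$, and embed $\Theta$ in the field with $2^{\lceil\log_2N\rceil}$ elements. Under $\nu$, the signal has the following independent components:

- a uniformly random polynomial $\sigma$ of degree less than $q$ over this field;
- numbers $\zeta_{ij}(a)$ and $u_j$, uniform on $[-1,1]$, for $1\le i\le d$, $1\le j\le R$ and $0\le a<k$.

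This amounts to $q\lceil\log_2N\rceil$ bits and $R(dk+1)$ real numbers.

Let $\chi_\theta=\pm1$ according to the first bit of $\sigma(\theta)$. By polynomial interpolation, any $q$ or fewer of these signs are independent and uniform (the construction goes back to Joffe, 1974). Define

$$
V_{\theta j}=\prod_{i=1}^d\zeta_{ij}(\theta_i),\qquad w=\frac\chi4+\frac{Vu}{4NR}.
$$

The two summands of $w$ are independent and centered. So $|w_\theta|\le1/2$ and $\mathbb E_\nu(w_\theta-w_{\theta'})^2\ge1/8$. The small second summand is there to stop the agent from encoding $\sigma$ in the digits of her record.

**Lemma 3.** *This model satisfies the hypothesis of Lemma 1 with $\Lambda=6R\log N$.*

*Proof.* Only the row space of $A$ matters, so assume that $A$ has full row rank $\rho$, with $1\le\rho\le R$. Multiply $A$ by the inverse of a $\rho\times\rho$ submatrix of largest absolute determinant. It then contains an identity submatrix, and by Cramer's rule its entries lie in $[-1,1]$. Consequently $Z=Aw$ lies in the cube $[-N/2,N/2]^\rho$.

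Let $V'$ consist of the first $\rho$ columns of $V$, and let $\Delta=\det(AV')$. This is a multilinear form in the $\rho d$ vectors $\zeta_{ij}\in\mathbb R^k$, $j\le\rho$. One of its coefficients is 1: choose unit vectors so that $V'$ selects the identity submatrix of $A$.

A multilinear form in $m$ such vectors with a coefficient equal to 1 satisfies $\mathbb E|\Delta|^{-1/2}\le2^m$. To see this, write $\Delta=a\xi+b$, where $\xi$ is the entry of the first vector that appears in the distinguished monomial. Neither $a$ nor $b$ involves $\xi$, and $a$ is a form of the same kind in $m-1$ vectors. Integrating over $\xi$ gives $\mathbb E_\xi|a\xi+b|^{-1/2}\le2|a|^{-1/2}$, and induction applies.

Since $2^{\rho d}\le N^R$, Markov's inequality shows that the event $E=\{|\Delta|\ge N^{-2R-2}\}$ has probability at least $1-1/N$.

Condition on everything except $u_1,\dots,u_\rho$. On $E$, the vector $Z$ is an invertible affine image of these variables, with density at most $(2NR)^\rho N^{2R+2}$.

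Let $W(Z)=\mathbb E[\chi\mathbf 1_E\mid Z]$, and let $c(Z)$ be a unit vector in its direction. For every fixed unit vector $c$, $q$-wise independence and the usual moment bound for random signs give $\mathbb E\langle c,\chi\rangle^q\le q^{q/2}$. By Jensen's inequality and the density bound,

$$
\begin{aligned}
\mathbb E\|W\|^q&\le\mathbb E\big[\langle c(Z),\chi\rangle^q\mathbf 1_E\big]\\
&\le(2NR)^\rho N^{2R+2}\int_{[-N/2,N/2]^\rho}\mathbb E\langle c(z),\chi\rangle^q\,dz\\
&\le N^{8R}q^{q/2}\le(e\sqrt q)^q.
\end{aligned}
$$

Here we used $2NR\le N^3$ and $q\ge8R\log N$.

Finally, $\mathbb E\|\chi\mathbf 1_{E^c}\|^2\le1$ and $\|Vu\|/(4NR)\le1/8$. The triangle inequality in $L^2$ gives

$$
\big(\mathbb E\|\mathbb E[w\mid Z]\|^2\big)^{1/2}\le\frac{e\sqrt q+1}{4}+\frac18\le\sqrt{6R\log N},
$$

because $q\le9R\log N$ and $R\log N\ge2\log4$. □

### Proof of Proposition 2

Write $x^i(a)>0$ for the stored probability of $\theta_i=a$. Two states are *disjoint* if they differ in every coordinate.

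A *greedy reconstruction* is the following version of the northwest-corner rule. Start with the table $(x^i(a))$ and a list of leading states. Give each listed state in turn the minimum of its $d$ entries, and subtract that weight from those entries. Then continue, in a fixed order, with states whose entries are all still positive. The $d$ row sums remain equal throughout, so the procedure ends with the zero table. The resulting distribution has marginals $x$.

A set of states is *readable at $x$* if some greedy reconstruction gives all its members positive weight.

**Lemma 4.** *(i) Any distribution on the support of a greedy reconstruction is determined by its marginals. So after using that reconstruction, the agent can compute from the next record the posterior and all likelihood ratios on the support.*

*(ii) Any set of pairwise disjoint states is readable, with each member $\theta$ receiving weight $\min_ix^i(\theta_i)$.*

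*(iii) Unless $k=2$ and $x$ is uniform, any two states are joined by a path of at most four readable pairs.*

*Proof.* Each state that receives positive weight exhausts an entry that no later state in the support uses. The weights can therefore be recovered in order from these entries, which proves (i). Disjoint states use different entries, which proves (ii).

For (iii) with $k\ge3$, take a third state disjoint from both. For $k=2$, choose $z$ with $x^i(z_i)\ge1/2$ for all $i$. Some entry of $x$ is below $1/2$. For any $\theta$, that entry is used by $\theta$ or by its complement; call this state $\theta^\flat$. If $\theta^\flat$ leads, it receives less than $1/2$, which leaves positive weight for $z$. So $\theta,\theta^\flat,z$ is a path of readable pairs, and any two states are joined through $z$. □

**Step 1: Comparing two states.** Put $\lambda(\theta)=-D_{\rm KL}(f_{\theta_0}\|f_\theta)$. Then $\lambda(\theta_0)=0$, and Jensen's inequality gives $\lambda(\theta)\le-2h$ for every other state. Fix a reference state $o$.

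To *compare* $\theta$ with $o$, take a path $\theta=\vartheta^0,\dots,\vartheta^4=o$ that is readable at the current record, repeating states if necessary. Choose $l\in\{1,2,3,4\}$ uniformly, read the $l$th pair, and compute

$$
4\log\frac{f_{\vartheta^{l-1}}(y)}{f_{\vartheta^l}(y)}.
$$

This number is bounded by $4\log\beta$ in absolute value. By telescoping, its conditional mean is $\lambda(\theta)-\lambda(o)$, whatever the current record.

If $k=2$ and the record is uniform, the agent first *waits*. She puts weight $1/2$ on each of two complementary states until the record moves. It moves whenever their densities differ at the signal. This event has probability at least $1-e^{-h}$ under either density, and hence at least $\kappa=(1-e^{-h})/\beta$ under the truth.

**Step 2: A search with accuracy $s\in\mathbb N$.** Define

$$
B=k^{d-1}\lceil\log_2d\rceil,\quad J=\lceil\log_2k^{d-1}\rceil,\quad G_j=\lceil k^{d-1}2^{-j}\rceil,\quad L_j=s\,(j+\lceil\log_2d\rceil).
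$$

Before round $j=1,\dots,J$, the surviving states are divided into at most $G_{j-1}$ groups, each pairwise disjoint. Initially all states survive, and the groups are the $k^{d-1}$ sets $\{\theta+a(1,\dots,1)\bmod k:0\le a<k\}$.

In round $j$, select a representative $\eta$ from each group. Read the group for $L_j$ periods, and make $L_j$ comparisons of $\eta$ with $o$. The *score* of a member $\theta$ is the average of its readings of $\log(f_\theta/f_\eta)$ plus the average of the comparisons.

Rank all states in the round by score, breaking ties in a fixed way. Retain a state if fewer than $G_j$ higher-ranked states agree with it in some coordinate. Taking the retained states in rank order, each can be placed in one of $G_j$ groups that contains no state agreeing with it in any coordinate. Since $G_J=1$, the search ends with a single group.

Apart from waiting, the search takes at most

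$$
\sum_{j=1}^J2L_jG_{j-1}\le8sk^{d-1}\sum_{j\ge1}(j+\lceil\log_2d\rceil)2^{-j}\le24sB
$$

periods. Its expected duration is thus at most $24(1+1/\kappa)sB$.

Condition on the history before round $j$, and suppose that $\theta_0$ has survived. By Azuma's inequality, there is $c=c(\beta,h)>0$ such that the score of a given $\theta$ differs from $\lambda(\theta)-\lambda(o)$ by $h$ or more with probability at most $4e^{-cL_j}$. A given false state therefore outranks $\theta_0$ with probability at most $8e^{-cL_j}$.

At most $dk^{d-1}$ states agree with $\theta_0$ in some coordinate. By Markov's inequality, round $j$ eliminates $\theta_0$ with probability at most

$$
8d\,2^je^{-cL_j}\le8\,(2e^{-cs})^{j+\lceil\log_2d\rceil}.
$$

Once $e^{-cs}\le1/4$, these probabilities sum to at most $32e^{-cs}$.

**Step 3: The rule.** Time is divided into epochs $s=1,2,\dots$, each with two phases.

- The first phase allots $s^3B$ periods to a new search with accuracy $s$. Spare periods use the independence copula. If time runs out, the search returns $\{o\}$.
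- The second phase starts from the greedy reconstruction led by the returned group and follows Bayes' rule exactly for $2^{s^2}B$ periods. This is possible by Lemma 4(i).

The rule uses only past records and random draws, and does not refer to the model.

Let the second phase of epoch $s$ run from $t_s$ to $n_s$. The ratios $t_s/B$ and $n_s/B$ depend only on $s$, and $t_s/B=o(2^{s^2})$. Let $m_0$ be the smallest initial marginal probability. Below, "large $s$" and the implied constants depend only on $\beta$, $h$ and an upper bound for $\log(N/m_0)/B$. For uniform marginals this last quantity is at most 3.

By Step 2 and Markov's inequality for the duration, the returned group contains $\theta_0$ with probability $1-O(s^{-2})$. Every marginal probability changes by a factor of at most $\beta$ per period. So on this event, Lemma 4(ii) gives $\pi_{t_s}(\theta_0)\ge m_0\beta^{-t_s}$. By (1) and Markov's inequality, the odds against $\theta_0$ at the end of the phase then exceed $\exp(-h2^{s^2}B)$ with probability at most

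$$
\sqrt{N\beta^{t_s}/m_0}\;\exp(-h2^{s^2}B/2)=O(s^{-2}).
$$

Suppose that neither failure occurs, and put $\epsilon_n=\sum_i(1-x_n^i(\theta_{0,i}))$. We always have $1-\pi_n(\theta_0)\le\epsilon_n$ and $\epsilon_{n+1}\le\beta\epsilon_n$. Since $d\le B$, for large $s$ and $n_s\le n\le t_{s+1}$,

$$
\epsilon_n\le d\,\beta^{(s+1)^3B}\exp(-h2^{s^2}B)\le s^{-4}.
$$

During the second phase of epoch $s+1$, the odds against $\theta_0$ form a nonnegative martingale starting below $2s^{-4}$. By the maximal inequality, they exceed $1/s$ with probability at most $2s^{-3}$. Hence

$$
\Pr\big(\pi_n(\theta_0)<1-1/s\text{ for some }n_s\le n<n_{s+1}\big)=O(s^{-2}).
$$

The Borel–Cantelli lemma gives (a). For (b), sum over $s\ge s_0(\beta,h,\varepsilon)$ and recall that $n_{s_0}/B$ depends only on $s_0$. □

*Proof of Corollary 1.* The upper bound is Proposition 2(b) with $\varepsilon=1/10$. For the lower bound, Proposition 1(a) requires

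$$
\sqrt{n(K+1)/18}\ \ge\ \sqrt{3N/4}-1\ \ge\ \sqrt N/3,
$$

since $N\ge4$. Thus $n\ge2N/(K+1)$, and $K+1\le dk$. □

### Proof of Proposition 3

**Step 1: Coordinates near a vertex.** Some facet of $M$ omits the images of at least two states. Otherwise each facet would omit exactly one. Every state is omitted by some facet, so for each $\theta$ some affine function would vanish at all the other images but not at $\varphi(\theta)$. The $N$ images would be affinely independent, contradicting $K\le N-2$.

Choose faces $\{v\}=F_0\subset F_1\subset\dots\subset F_K=M$, with $\dim F_j=j$ and $F_{K-1}$ such a facet. The *level* of $\theta$ is the least $j$ with $\varphi(\theta)\in F_j$. Every level is nonempty, and level $K$ contains at least two states.

For $1\le j\le K$, take an affine function $\ell_j$ that vanishes on $F_{j-1}$ and is positive on the rest of $M$. After scaling, there is $b<\infty$ such that $\ell_j(\varphi(\theta))$ is zero below level $j$ and lies in $[1,b]$ at levels $j$ and above.

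Pick a state $\theta^i$ of each level $i$. The matrix $(\ell_j(\varphi(\theta^i)))_{1\le i,j\le K}$ is triangular with positive diagonal. So $\ell_1,\dots,\ell_K$ are affine coordinates with origin $v$. Put $z_j=-\log\ell_j(x)$ and $z_0=0$, and write $x(z)$ for the inverse map.

Let $\mathcal C=\{r:0<r_1<\dots<r_K\}$, and put $r_0=0$. For $r\in\mathcal C$, the point $x(sr)$ is interior to $M$ for all large $s$. Indeed, solving the triangular system from $j=K$ downward shows that its barycentric coordinate on $\varphi(\theta^j)$ is $(1+o(1))e^{-sr_j}/\ell_j(\varphi(\theta^j))$ for $j\ge1$. Its coordinate on $v$ tends to 1.

For $\pi=\Psi(x)$, define the probability distributions

$$
\mu_j(\theta)=\pi(\theta)\,\ell_j(\varphi(\theta))/\ell_j(x).
$$

Each $\mu_j$ is supported on levels $j$ and above. Since $\pi(\text{level}\ge j)\le\ell_j(x)$,

$$
\pi(\text{level}>0)\le e^{-z_1},\qquad\mu_j(\text{level}>j)\le b\,e^{-(z_{j+1}-z_j)}\quad(j<K).\tag{5}
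$$

**Step 2: A cone in which one state is neglected.** We use two standard consequences of cell decomposition (van den Dries, 1998, Chapter 3). If finitely many definable sets cover an open box, one of them contains an open box. A definable real function on an open box is continuous on a smaller open box.

**Lemma 5.** *There are a state $\theta_0$ of level $K$, a direction $r\in\mathcal C$, and $\delta,\bar s>0$ such that, whenever $s\ge\bar s$ and $\|z-sr\|_\infty\le\delta s$, the point $x(z)$ is interior and $\mu_K(\theta_0)\le1/2$ there.*

*Proof.* For $\theta$ of level $K$, let $A_\theta$ be the set of $z$ at which $x(z)$ is interior and $\mu_K(\theta)\le1/2$. These sets are definable. Level $K$ contains at least two states, so for each $r\in\mathcal C$ their union contains $sr$ for all large $s$. By o-minimality, a single one of them contains $sr$ for all large $s$.

The definable sets $\{r\in\mathcal C:sr\in A_\theta\text{ for all large }s\}$ therefore cover $\mathcal C$. One of them, belonging to a state $\theta_0$, contains an open box. On that box, the function

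$$
r\mapsto\inf\{t\ge1:sr\in A_{\theta_0}\text{ for all }s>t\}
$$

is finite and definable. It is continuous, and hence bounded, on some smaller closed cube. Take $r$ to be the center of this cube, $\delta$ its radius, and $\bar s$ larger than the bound. □

Shrink $\delta$ so that $r_j-r_{j-1}\ge3\delta$ for every $j$.

**Step 3: The models.** Let $D(a,u)$ be the Kullback–Leibler divergence of Bernoulli$(a)$ from Bernoulli$(u)$. The function $D(1/4,\cdot)$ is increasing on $[1/4,1)$. Put $\gamma=D(1/4,1/2)/(r_K+2)$. Define a reference model as follows:

- the true state $\theta_0$ has $p_{\theta_0}=1/4$;
- all other states of level $K$ have $p_\theta=3/4$;
- states of level $j<K$ have the probability $p_\theta\in(1/4,1/2)$ that solves $D(1/4,p_\theta)=\gamma(1+r_j)$.

For a distribution $\mu$, write $f_\mu=\sum_\theta\mu(\theta)f_\theta$ and $\bar p(\mu)=f_\mu(1)$. By (2), each update multiplies $\ell_j(x)$ by $f_{\mu_j}(y)/f_\pi(y)$. Thus, for $p\in(1/5,4/5)^\Theta$, we have $|\Delta z_j|\le\log4$ and

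$$
\mathbb E[\Delta z_j\mid x]=D\big(p_{\theta_0},\bar p(\mu_j)\big)-D\big(p_{\theta_0},\bar p(\pi)\big).
$$

In the reference model, $\mu_K(\theta_0)\le1/2$ implies $\bar p(\mu_K)\ge1/2$. By (5) and uniform continuity of $D$ on $[1/5,4/5]^2$, there are $\Gamma<\infty$ and a neighborhood $U'\subset(1/5,4/5)^\Theta$ of the reference model with the following property. If $p\in U'$ and $z_j-z_{j-1}\ge\Gamma$ for all $j$, then

$$
\big|\mathbb E[\Delta z_j\mid x]-\gamma r_j\big|\le\gamma\delta/2\qquad\text{for }j<K,\tag{6}
$$

$$
\mathbb E[\Delta z_K\mid x]\ge\gamma r_K\qquad\text{provided }\mu_K(\theta_0)\le1/2.\tag{7}
$$

Let $U$ be the nonempty open subset of $U'$ in which all the $p_\theta$ are distinct.

**Step 4: Convergence.** Take $S$ large, and start from any record with $\|z(0)-Sr\|_\infty<1$. By Lemma 5 these records form a nonempty open subset of $\operatorname{int}M$. Put $s_n=S+\gamma n$ and $e_j(n)=z_j(n)-s_nr_j$.

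Let $X_j(n)$ be the martingale part of $z_j(n)-z_j(0)$. Its increments are less than 3 in absolute value. Since $s_n^2/n\ge2\gamma S+\gamma^2n$, Azuma's inequality gives

$$
\Pr\big(|X_j(n)|>\delta s_n/4\text{ for some }j,n\big)\le2K\sum_{n\ge1}\exp\left(-\frac{\delta^2(2\gamma S+\gamma^2n)}{288}\right).
$$

For large $S$ this is below $\varepsilon$, uniformly on $U$. On the complementary event, we show by induction that

$$
|e_j(n)|\le\delta s_n\quad(j<K),\qquad e_K(n)\ge-\delta s_n.\tag{8}
$$

This holds at $n=0$. Suppose that it holds at all times before $n$. At those times every gap $z_j-z_{j-1}$ is at least $\delta S\ge\Gamma$. For $j<K$, (6) then gives

$$
|e_j(n)|\le1+\delta\gamma n/2+\delta s_n/4\le\delta s_n.
$$

For $j=K$, let $m\le n$ be the least time such that $e_K(l)\le0$ for all $m\le l<n$. Either $m=0$ or $e_K(m-1)>0$. In both cases $e_K(m)\ge-c_0$, where $c_0=1+\log4+\gamma r_K$.

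At each time $l$ with $m\le l<n$ we have $\|z(l)-s_lr\|_\infty\le\delta s_l$. So Lemma 5 and (7) show that $e_K$ has nonnegative drift at these times. Hence, for large $S$,

$$
e_K(n)\ge-c_0+X_K(n)-X_K(m)\ge-c_0-\delta s_n/2\ge-\delta s_n.
$$

This proves (8). It follows that every $z_j(n)\to\infty$. Therefore $x_n\to v$ and $\pi_n(\theta_0)\le\ell_K(x_n)\to0$. □

*Proof of Corollary 2.* If $K=N-1$, an interior record determines a joint distribution with full support. The agent is then Bayesian, and (1) gives almost sure consistency. If $K\le N-2$, Proposition 3 applies. This proves (a).

For (b), the memory includes the marginals, so $v=\varphi(t)$ for a unique state $t\ne\theta_0$, and $x_n\to v$ implies $\pi_n(t)\to1$. Proposition 3 supplies the first agent's initial records.

For the second agent, let $\ell(x)$ be the expected Hamming distance to $\theta_0$. This is an affine function of the record. Put $z=-\log\ell(x)$. As in Step 3, $z$ has increments bounded by $\log4$ and drift

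$$
D\big(p_{\theta_0},\bar p(\mu)\big)-D\big(p_{\theta_0},\bar p(\pi)\big),
$$

where $\mu$ is supported on false states and $\pi(\theta_0)\ge1-e^{-z}$.

In the reference model, every false state has $p_\theta>1/4$ and $D(1/4,p_\theta)\ge\gamma$. After shrinking $U'$, the drift is therefore at least $\gamma/2$ whenever $z$ is large.

Start with $z(0)>S$. By Azuma's inequality, with probability tending to 1 as $S\to\infty$, the martingale part stays above $-(S+\gamma n)/4$ for all $n$. On this event, induction gives $z(n)\ge3S/4+\gamma n/4$, so $\pi_n(\theta_0)\to1$. A union bound over the two agents completes the proof. □
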